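\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ind}{\mathbf{1}}

\title{An elementary proof that the Karhunen--Lo\`eve basis is optimal
for reconstruction from the largest coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Mallat and Zeitouni \cite{MZ} asked whether the Karhunen--Lo\`eve basis is
the best one for reconstructing a Gaussian vector from its $M$ largest
coefficients, and showed that it is when $M=1$. Their proof, the only one we
know of, uses Schur's majorization, the Marshall--Proschan inequality
\cite{MP}, and \v{S}id\'ak's inequality \cite{Si}, whose usual proofs rest
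in turn on the Brunn--Minkowski or Pr\'ekopa--Leindler inequality.

This note proves their result from first principles. We keep their comparison
with a vector of independent coordinates, but dispense with the theory behind
both halves of it. The convex geometry is replaced by the observation that a
certain best constant $c\in(0,1]$ satisfies $\sqrt c\le c$. The theory of
majorization is replaced by the choice of one random index.

\section{The conjecture}
Let $Y_1,\dots,Y_N$ be independent centered Gaussian variables with variances
$\sigma_1\ge\dots\ge\sigma_N\ge0$, and write $\bY=(Y_1,\dots,Y_N)$. Given an
orthogonal matrix $T$, put $\bX=T\bY$. Keeping only the $M<N$ coordinates of
$\bX$ of largest modulus results in the mean square error
$$\cE(N,M,T)=E\Big(\min_{|J|=N-M}\ \sum_{i\in J}X_i^2\Big),$$
where $J$ ranges over subsets of $\{1,\dots,N\}$. Write $\cP$ for the set of
signed permutation matrices.

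\begin{conjecture}[Mallat and Zeitouni]\label{conj}
$$\min_T\cE(N,M,T)=\min_{T\in\cP}\cE(N,M,T)=\cE(N,M,\mathrm{Id}).$$
\end{conjecture}

The second equality is immediate, as all matrices in $\cP$ give the same
error. Since $\sum X_i^2=\sum Y_i^2$, we also have
$\cE(N,1,T)=\sum\sigma_i-E(\max X_i^2)$.

\section{The case of $M=1$}

\begin{theorem}[Mallat and Zeitouni]\label{thm}
For every orthogonal $T$,
$$E(\max_i X_i^2)\le E(\max_i Y_i^2).$$
Hence the case $M=1$ of Conjecture \ref{conj} is true.
\end{theorem}

We begin with the Gaussian case of an inequality of Anderson \cite{An}. Let
$Z$ be a centered Gaussian vector in $\R^n$, possibly degenerate. For
$b\in\R^n$ and a closed convex set $K=-K\subset\R^n$, possibly empty, put
$p_K(b)=P(Z+b\in K)$. By symmetry, $p_K(-b)=p_K(b)$.

\begin{lemma}\label{lem}
If $0<r\le1$, then $p_K(rb)\ge p_K(b)$.
\end{lemma}

\begin{proof}
Fix $Z$ and $r$, and let $c$ be the largest number in $[0,1]$ such that
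\begin{equation}\label{best}
p_K(rb)\ge c\,p_K(b)\qquad\text{for all $K$ and $b$ as above.}
\end{equation}
First, $c>0$. Indeed, the standard Gaussian density $\varphi$ on $\R^n$
satisfies $\varphi(rx)\ge\varphi(x)$, so that
$\int_{rA}\varphi\ge r^n\int_A\varphi$ for Borel sets $A$. As $Z$ is a linear
image of a vector with density $\varphi$, and $K\supset rK$, we get
$$p_K(rb)\ge P\big(Z\in r(K-b)\big)\ge r^np_K(b).$$

Next, let $U,V$ be independent copies of $Z$. Then $(V+U)/\sqrt2$ and
$(V-U)/\sqrt2$ are again independent copies of $Z$. Conditioning on $U$ gives
$$p_K(b)^2=P\Big(\frac{V+U}{\sqrt2}+b\in K,\ \frac{V-U}{\sqrt2}+b\in K\Big)
=E\,p_{K_U}(\sqrt2\,b),$$
where $K_u=(\sqrt2K-u)\cap(\sqrt2K+u)$. Each $K_u$ is closed, convex and
symmetric, so \eqref{best} applies to it, and
$$p_K(rb)^2=E\,p_{K_U}(r\sqrt2\,b)\ge c\,E\,p_{K_U}(\sqrt2\,b)=c\,p_K(b)^2.$$
Thus \eqref{best} holds with $\sqrt c$ in place of $c$. This forces
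$\sqrt c\le c$, and so $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $\eta_i=E(X_i^2)=\sum_jT_{ij}^2\sigma_j$, and let $g_1,\dots,g_N$ be
independent standard Gaussians. Let $I$ be an index at which $\eta_ig_i^2$ is
largest, ties being broken by a fixed rule. We show that
\begin{equation}\label{chain}
E(\max_iX_i^2)\le E(\eta_Ig_I^2)\le E(\sigma_Ig_I^2).
\end{equation}
This suffices, because the last term is at most
$E(\max\sigma_ig_i^2)=E(\max Y_i^2)$.

For the first inequality in \eqref{chain}, fix $t>0$ and put
$q=P(|X_1|\le t)$. We claim that
\begin{equation}\label{peel}
P(\max_{i\ge1}|X_i|\le t)\ge q\,P(\max_{i\ge2}|X_i|\le t).
\end{equation}
This is trivial if $\eta_1=0$. Otherwise write $(X_2,\dots,X_N)=Z+X_1b$ with
$b_i=E(X_1X_i)/\eta_1$, so that $Z$ is a centered Gaussian vector independent
of $X_1$. Take $K=[-t,t]^{N-1}$ and $h(s)=p_K(sb)$. The function $h$ is even,
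and nonincreasing on $(0,\infty)$ by Lemma \ref{lem}. Hence, almost surely,
$$\big(\ind_{\{|X_1|\le t\}}-q\big)\big(h(X_1)-h(t)\big)\ge0,$$
and taking expectations gives \eqref{peel}. Removing $X_2,X_3,\dots$ in the
same way, we obtain
$$P(\max_iX_i^2\le t^2)\ge\prod_iP(|X_i|\le t)=P(\eta_Ig_I^2\le t^2)$$
for all $t>0$. The first inequality follows by integrating the tails.

For the second, put $m_i=E(g_i^2\ind_{\{I=i\}})$. Renumber the rows of $T$,
together with the $g_i$ and the values of $I$, so that $m_1\ge\dots\ge m_N$,
and set $a_i=\sum_{k=i}^{N-1}m_k(\sigma_k-\sigma_{k+1})$. Then
$$m_i(\sigma_j-\sigma_i)\le a_j-a_i\qquad\text{for all } i,j.$$
Indeed, for $j<i$ the weights $m_k$ occurring in $a_j-a_i$ are at least
$m_i$, while for $j>i$ those occurring in $a_i-a_j$ are at most $m_i$. Every
row and every column of $(T_{ij}^2)$ sums to one, and therefore
$$E(\eta_Ig_I^2)-E(\sigma_Ig_I^2)
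=\sum_{i,j}T_{ij}^2\,m_i(\sigma_j-\sigma_i)
\le\sum_{i,j}T_{ij}^2\,(a_j-a_i)=0.$$
This completes the proof of \eqref{chain}.
\end{proof}

\noindent{\bf Remark.}
The middle term of \eqref{chain} comes from \cite{MZ}. Inequality
\eqref{peel}, and the idea of deducing it from Anderson's inequality, are due
to Khatri \cite{Kh} and \v{S}id\'ak \cite{Si}. A short proof from the
Pr\'ekopa--Leindler inequality, following Giannopoulos, is given in
\cite[Section 3.3.2]{BN}. It also follows from Royen's theorem \cite{Ro,LM},
whose proof uses Laplace transforms of multivariate gamma laws. Rotating two
independent copies by $45$ degrees is a classical device; see Brascamp and
Lieb \cite{BL}, Lieb \cite{Li}, and, for sets like $K_u$, Schechtman,
Schlumprecht and Zinn \cite{SSZ}. Improving a crude constant by squaring is in
the spirit of the tensor power trick. We have not seen the two combined as in
Lemma \ref{lem}. Finally, freezing $I$ amounts to taking a supporting
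hyperplane of the convex function $\eta\mapsto E(\max\eta_ig_i^2)$, and the
$a_i$ are the usual dual variables for the rearrangement inequality.

\medskip
\noindent{\bf Remark.}
The proof of the second inequality in \eqref{chain} works for every $M$: let
$I$ be the set of indices of the $M$ largest $\eta_ig_i^2$, and take
$m_i=E(g_i^2\ind_{\{i\in I\}})$. The analogue of the first fails for $N=3$,
$M=2$, by an example of van Handel reported in \cite{MZ}, and we make no claim
about Conjecture \ref{conj} for $M\ge2$. For general $M$, Litvak and
Tikhomirov \cite{LT} proved it up to a universal factor in the error, and Gao,
Ji and Liu \cite{GJL} up to a factor $1+O(M^{-1/2})$ in the retained energy.

\end{document}
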